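# The Exact Error Floor of Evolution Strategies with Directional Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the evolution strategy with directional Gaussian smoothing (DGS-ES) minimizes an $L$-smooth, $\tau$-strongly convex function on $\mathbb R^d$ at a fixed smoothing radius $\sigma$. Zhang, Tran, Lu and Zhang proved linear convergence to an error floor of order $\kappa^2dL\sigma^2$, where $\kappa=L/\tau$. We show that, with a fresh uniformly random frame of directions in each step, the expected floor of the last iterate is at most
$$\tfrac{m_4}{4}(L-\tau)(1-\kappa^{-1/2})\sigma^2,$$
where $m_4\le3$ is the fourth moment of the quadrature rule. The contraction factor is that of gradient descent. For two or three quadrature points, this floor is exact for every $\kappa$ as $d\to\infty$, and no distribution of frames improves it uniformly in the learning rate. We also show that, for large $\kappa$, a uniform floor of order $L\sigma^2$ requires $\kappa^{\Theta(d)}$ different frames.

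## 1 Introduction

DGS-ES [1] is a method for black-box optimization. It smooths the loss along $d$ orthonormal directions, computes the smoothed derivatives by Gauss–Hermite (GH) quadrature, and takes a gradient step. It is intended for a large radius $\sigma$, so the accuracy lost at a given radius is a central question.

The main convergence result of [1], its Proposition 2, treats strongly convex losses. For learning rate $1/(8L)$, $\sigma<1$ and arbitrary orthonormal frames, it states
$$F(x_t)-F^*\le\frac L2\Big[\delta_\sigma+\Big(1-\frac1{16\kappa}\Big)^t\big(|x_0-x^*|^2-\delta_\sigma\big)\Big],\qquad \delta_\sigma\ge128\kappa^2d\sigma^2. \tag{1}$$
The choice of a good randomization of the frames is left open there.

In this work, we show that uniform randomization replaces $\delta_\sigma$ by a number below $\frac32\sigma^2$. We also identify the best constant and the amount of randomness needed.

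**Summary of contributions.**

1. We prove a last-iterate bound whose floor stays bounded as $d$ and $\kappa$ grow, for every radius and every learning rate up to $1/L$.
2. We show that its constant is exact for two and three quadrature points.
3. We bound, from both sides, the best floor attainable with $K$ frames.

**Related works.** Three lines of work are closest to ours.

(1) *Bounds through the gradient error.* Differences along an arbitrary frame have error $O(\sqrt dL\sigma)$ [2]. This gives a last-iterate floor $O(\kappa dL\sigma^2)$, as in the analysis of random orthogonal directions in [3]. The analysis of DGS-ES was extended to oscillatory perturbations in [4], with bounds that depend on $d$.

(2) *Random frames and ball smoothing.* Spherical differences are unbiased for the gradient of a ball average [5], and concentration controls their second moment [6]. Central differences along Haar frames, which is the two-point case of the scheme below, were studied in [7]. Loginov et al. [8] obtain dimension-free gradient errors for such frames from the Poincaré inequality. They assume higher smoothness and pay the squared bias divided by $\tau$, which corresponds to $\kappa L\sigma^2$ here. For *averaged* iterates, the order $L\sigma^2$ is known. For example, [9, Proposition IV.3] reaches accuracy $\varepsilon$ with radius of order $\sqrt{\varepsilon/L}$, using a budget proportional to $d^2/\varepsilon$. We obtain the exact constant, for the last iterate and at a linear rate.

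(3) *Tools.* We use coupling with a stationary chain, as in [10], and weighted sums of interpolation inequalities, as in [11]. Our finite families build on the Hadamard–Rademacher directions of [12]. The random projection in our lower bound is in the spirit of [13].

## 2 Black-box optimization with DGS-ES

Let $d\ge2$ and $0<\tau<L$. Let $\mathcal F$ be the class of $\tau$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write $x^*$ and $F^*$ for the minimizer and minimum of $F$, $|\cdot|$ for the Euclidean norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants.

For $M\ge2$, let $Z$ be the random variable whose law is the $M$-point GH rule for $\mathcal N(0,1)$. It is symmetric and $\mathbb EZ^2=1$. Its moments $m_k=\mathbb E|Z|^k$ satisfy $1\le m_3^2\le m_4\le3$. Moreover,
$$m_3^2=m_4=1\quad(M=2),\qquad m_3^2=m_4=3\quad(M=3).$$

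A *frame* is an orthogonal matrix $\Xi=(\xi_1,\dots,\xi_d)$. The DGS estimator of [1] is
$$g_\Xi[F](x)=\sum_{i=1}^d\frac{\mathbb E_Z[ZF(x+\sigma Z\xi_i)]}{\sigma}\,\xi_i=\mathbb E_h\sum_{i=1}^d\frac{F(x+h\xi_i)-F(x-h\xi_i)}{2h}\,\xi_i. \tag{2}$$
Here $h>0$ has the law defined by $\mathbb E\psi(h)=\mathbb E[Z^2\psi(\sigma|Z|)]$. Thus $\mathbb Eh=m_3\sigma$ and $\mathbb Eh^2=m_4\sigma^2$. We work with (2) directly and need no quadrature error bound.

Given a law $\mu$ on frames and a learning rate $\lambda$, the algorithm is
$$x_{t+1}=x_t-\lambda g_{\Xi_t}[F](x_t),\qquad \Xi_0,\Xi_1,\dots\text{ independent with law }\mu. \tag{3}$$
Each step uses at most $Md$ evaluations. To compare laws, we use the floor that $\mu$ guarantees for all learning rates up to that of [1]:
$$\mathcal E(\mu)=\sup_{F\in\mathcal F,\ x_0}\ \lim_{T\to\infty}\ \sup\Big\{\mathbb EF(x_t)-F^*:\ 0<\lambda\le\tfrac1{8L},\ \lambda t\ge T\Big\}.$$

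## 3 New results: sharp convergence of DGS-ES

We treat Haar frames in §3.1 and finite families of frames in §3.2. All proofs are in the Appendix.

***Key idea:*** *In mean square, a DGS step along a Haar frame is dominated by a step along the average of two true gradients at $x\pm U$, for a random vector $U$. This average satisfies the basic inequality of gradient descent up to an explicit multiple of $|U|^2$.*

### 3.1 The exact floor

Define
$$\overline\delta=\frac{m_4}2(1-\kappa^{-1})(1-\kappa^{-1/2})\,\sigma^2,\qquad \underline\delta=\frac{m_3^2}{m_4}\,\overline\delta .$$

**Theorem 1.** *Let $F\in\mathcal F$, $\sigma>0$, $M\ge2$ and $0<\lambda\le1/L$. If $\mu$ is the Haar measure, then for every $t\ge0$,*
$$\mathbb EF(x_t)-F^*\le\frac L2\Big[\sqrt{\overline\delta}+(1-\lambda\tau)^t\Big(|x_0-x^*|+\sqrt{\kappa\overline\delta}\Big)\Big]^2 .$$

The comparison with (1) is as follows.

- ***Accuracy:*** The floor is smaller by a factor of at least $85\kappa^2d$, with the same number of evaluations per step.
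- ***Radius:*** Accuracy $\varepsilon$ is reached with $\sigma^2=\varepsilon/(m_4L)$, whereas (1) requires $\sigma^2\le\varepsilon/(64\kappa^2dL)$.
- ***Rate:*** With that radius and $\lambda=1/L$, any $t\ge\kappa\log\big(|x_0-x^*|\sqrt{2L/\varepsilon}+\sqrt\kappa\big)$ suffices.

**Theorem 2.** *Fix $\tau,L,\sigma$ and $M$.*

*(i) For every $d$ there is $F\in\mathcal F$ such that, with Haar frames, every $x_0$ and every $\lambda\in(0,1/L]$ give*
$$\liminf_{t\to\infty}\ \mathbb EF(x_t)-F^*\ge\frac L2\Big(\sqrt{\underline\delta}-\frac{6\kappa\sigma}{\sqrt d}\Big)_+^2 .$$

*(ii) Over all laws on frames, $\liminf_{d\to\infty}\inf_\mu\mathcal E(\mu)\ge\frac L2\underline\delta$.*

For $M\in\{2,3\}$ we have $\underline\delta=\overline\delta$. Therefore
$$\lim_{d\to\infty}\inf_\mu\mathcal E(\mu)=\frac{m_4}4(L-\tau)(1-\kappa^{-1/2})\,\sigma^2,$$
and Haar frames attain the limit. The case $M=3$ is the one used for most benchmarks in [1].

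### 3.2 The number of frames

**Theorem 3.** *Let $\kappa\ge2$, $d\ge4$, $M\ge2$ and $K\ge1$.*

*(i) Every law $\mu$ on at most $K$ frames satisfies*
$$\mathcal E(\mu)\ge cL\sigma^2\Big(1+\frac{\kappa}{(2K)^{33/d}-1}\Big).$$
*The same holds if, almost surely, each column is within $cK^{-24/d}$ of a column of one of $K$ fixed frames.*

*(ii) If $d$ is a power of two, some law $\mu$ on at most $K$ frames satisfies*
$$\mathcal E(\mu)\le CL\sigma^2\Big(1+\frac{\kappa}{(2K)^{1/(6d)}-1}\Big).$$

For other $d$, part (ii) applies after adding fewer than $d$ dummy variables $x'$ with loss $\frac L2|x'|^2$.

For large $\kappa$, it follows that $\log K\asymp d\log\kappa$ is necessary and sufficient for a floor $O(L\sigma^2)$. At the other extreme, a single frame has floor of order $\kappa dL\sigma^2$. Independent small rotations of that frame, the type of perturbation proposed in [1], do not improve this order.

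## 4 Conclusion and discussion

The factor $\kappa^2d$ in (1) disappears when the frames are uniformly random. For $M\in\{2,3\}$ in high dimension, the remaining worst-case error has a closed form that does not depend on $\lambda\in(0,1/L]$.

**Limitations.**

1. *More quadrature points.* For $M\ge4$, Theorems 1 and 2 differ by the factor $m_4/m_3^2\le3$.
2. *Tuned learning rates.* Theorems 2(ii) and 3(i) concern guarantees that are uniform in $\lambda$. They do not exclude a better floor at one particular rate.
3. *Scope.* The results concern the fixed-radius scheme (3) on strongly convex losses. They are not lower bounds for general black-box algorithms.

**Future work.** It remains to find the exact constant for $M\ge4$ and to match the two exponents in Theorem 3.

# Appendix

Put $\ell=L-\tau$, $\vartheta=\kappa^{-1/2}$ and $\mathcal T_\Xi x=x-\lambda g_\Xi[F](x)$. Note that $\ell=L(1-\vartheta^2)$.

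By (2), $g_\Xi[F]$ is linear in $F$ and equals $\nabla F$ when $F$ is quadratic. Each difference quotient is an average of a directional derivative over a segment. Hence, for $F\in\mathcal F$,
$$|g_\Xi[F](x)-\nabla F(x)|\le\sqrt dL\sigma,\qquad g_\Xi[F]\text{ is }\sqrt dL\text{-Lipschitz}. \tag{4}$$

For $\lambda\le1/L$ this gives $|\mathcal T_\Xi x-x^*|\le(1-\lambda\tau)|x-x^*|+\lambda\sqrt dL\sigma$. So every closed ball about $x^*$ of radius at least $\kappa\sqrt d\sigma$ is invariant. The chain (3) is Feller, and the Krylov–Bogolyubov theorem provides a stationary law on the smallest of these balls. We write $(y_t)$ for a stationary copy of the chain driven by the same frames as $(x_t)$.

## A Convergence with Haar frames

**Proposition 1.** *Let $\Xi$ be Haar distributed. Let $U=hu$, where $u$ is uniform in the unit ball and independent of $h$. If $G$ has a Lipschitz gradient, then*
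$$\mathbb E|g_\Xi[G](x)|^2\le\mathbb E\Big|\frac{\nabla G(x+U)+\nabla G(x-U)}2\Big|^2 .$$

*Proof.* By Jensen's inequality in (2), we may fix $h$. By translation and scaling, take $x=0$ and $h=1$. Let $G_o$ be the odd part of $G$. The claim becomes $d\,\mathbb EG_o(\xi)^2\le\mathbb E|\nabla G_o(u)|^2$, with $\xi$ uniform on the sphere.

This is the classical Steklov inequality for the ball. To verify it, expand $G_o=\sum_{k\ge1}Y_k$ on the sphere in spherical harmonics. The harmonic extension minimizes the Dirichlet integral, so
$$\int_{|u|\le1}|\nabla G_o|^2\ge\sum_{k\ge1}k\int_{|\xi|=1}Y_k^2\ge\int_{|\xi|=1}G_o^2 .$$
The area of the sphere is $d$ times the volume of the ball, which gives the claim. $\square$

**Proposition 2.** *Let $F\in\mathcal F$, $x,w\in\mathbb R^d$ and $\mathcal G=\frac12(\nabla F(x+w)+\nabla F(x-w))$. Then*
$$F(x)-F^*\le\langle\mathcal G,x-x^*\rangle-\frac{|\mathcal G|^2}{2L}+\frac{\ell(1-\vartheta)}4|w|^2 .$$

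*Proof.* Assume $x^*=0$ and $F^*=0$. The function $\Phi=\frac L2|\cdot|^2-F$ is convex with $\ell$-Lipschitz gradient, and both $\Phi$ and $\nabla\Phi$ vanish at $0$. By [14, Theorem 2.1.5],
$$\Phi(a)\ge\Phi(b)+\langle\nabla\Phi(b),a-b\rangle+\frac1{2\ell}|\nabla\Phi(a)-\nabla\Phi(b)|^2. \tag{5}$$

Write $\nabla\Phi(x\pm w)=p\pm q$ and $p_0=\nabla\Phi(x)$. Apply (5) to $(a,b)=(x,x\pm w)$ and to $(x\pm w,0)$. Adding and averaging over the sign gives
$$\Phi(x)\ge\frac{|p|^2+|p-p_0|^2}{2\ell}+\frac{|q|^2}\ell-\langle q,w\rangle\ge\frac{|p|^2+|p-p_0|^2}{2\ell}-\frac\ell4|w|^2 .$$
Applying (5) to $(x,0)$ gives $\Phi(x)\ge|p_0|^2/(2\ell)$.

Combine these two bounds with weights $1-\vartheta$ and $\vartheta$. Since $(1-\vartheta)|p-p_0|^2+\vartheta|p_0|^2\ge\vartheta(1-\vartheta)|p|^2$, we obtain
$$\Phi(x)\ge\frac{1-\vartheta^2}{2\ell}|p|^2-\frac{\ell(1-\vartheta)}4|w|^2 .$$
Substituting $(1-\vartheta^2)/\ell=1/L$ and $p=Lx-\mathcal G$ finishes the proof. $\square$

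*Proof of Theorem 1.* Assume $x^*=0$ and $F^*=0$. Let $R=\frac12|\cdot|^2-\lambda F$, so that $\mathcal T_\Xi x=g_\Xi[R](x)$. Apply Proposition 1 to $R$, and then Proposition 2 with $w=U$. Since $\lambda\le1/L$ and $\mathbb E|U|^2\le m_4\sigma^2$,
$$\mathbb E|\mathcal T_\Xi x|^2\le\mathbb E|x-\lambda\mathcal G|^2\le|x|^2-2\lambda\Big(F(x)-\frac L2\overline\delta\Big).$$
Integrating against the stationary law gives $\mathbb EF(y_t)\le\frac L2\overline\delta$. Strong convexity then gives $\mathbb E|y_0|^2\le\kappa\overline\delta$.

Next, $\nabla R$ is $(1-\lambda\tau)$-Lipschitz. Proposition 1, applied to $R(x+\cdot)-R(y+\cdot)$ at $0$, yields
$$\|\mathcal T_\Xi x-\mathcal T_\Xi y\|_2\le(1-\lambda\tau)|x-y|. \tag{6}$$
Hence $\|x_t-y_t\|_2\le(1-\lambda\tau)^t\big(|x_0|+\sqrt{\kappa\overline\delta}\big)$.

Finally, $|\nabla F|^2\le2LF$, so $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. Therefore
$$\sqrt{\mathbb EF(x_t)}\le\sqrt{\mathbb EF(y_t)}+\sqrt{L/2}\,\|x_t-y_t\|_2 ,$$
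and the theorem follows. $\square$

## B Exactness of the constant

**Proposition 3.** *Let $\mu$ be any law on frames, $F\in\mathcal F$ and $y\in\mathbb R^d$. Put $b=\mathbb Eg_\Xi[F](y)$ and $\tilde F=F-\langle b,\cdot\rangle$. Then $\mathcal E(\mu)\ge\tilde F(y)-\min\tilde F$.*

*Proof.* Run (3) on $\tilde F\in\mathcal F$ from $x_0=y$. The mean of the estimator vanishes at $y$. By (4), this mean is $\sqrt dL$-Lipschitz, and the deviations from it are martingale differences of norm at most $2\sqrt dL\sigma$. Thus
$$\|x_t-y\|_2\le\lambda\sqrt dL\sum_{i<t}\|x_i-y\|_2+2\lambda L\sigma\sqrt{dt}.$$
Gronwall's inequality gives $\|x_t-y\|_2\le2\lambda L\sigma\sqrt{dt}\,e^{\sqrt dL\lambda t}$. For fixed $T$ and $t=\lceil T/\lambda\rceil$, this tends to $0$ as $\lambda\to0$. Hence $\mathbb E\tilde F(x_t)\to\tilde F(y)$. $\square$

*Proof of Theorem 2.* We first construct a function on the plane. Set
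$$D=\frac{(1-\vartheta^2)m_3\sigma}{2\sqrt\vartheta},\qquad a=\frac{\vartheta D}{1+\vartheta},\qquad\mathcal C=\{(z,r):z+\sqrt\vartheta|r|\le a\},$$
$$\varphi(z,r)=\frac L2(z^2+r^2)-\frac\ell2\operatorname{dist}((z,r),\mathcal C)^2 .$$
For $r\ge0$, the point of $\mathcal C$ nearest to $(D,r)$ is either the apex or a point of the upper edge. These two cases give
$$\partial_z\varphi(D,r)=LD-\ell\max\Big\{D-a,\ \frac{D-a+\sqrt\vartheta\,r}{1+\vartheta}\Big\}.$$
Keeping only the second entry of the maximum, we get
$$\mathbb E\,\partial_z\varphi(D,h)\le L\Big[\frac{2\vartheta D}{1+\vartheta}-(1-\vartheta)\sqrt\vartheta\,m_3\sigma\Big]=0 .$$
The function $z\mapsto\mathbb E\,\partial_z\varphi(z,h)$ is continuous and increases at rate at least $\tau$. It therefore has a root $z_0\ge D$, which does not depend on $d$. Since $\varphi(\cdot,0)$ increases on $[0,\infty)$,
$$\varphi(z_0,0)\ge\varphi(D,0)=\frac{L\vartheta D^2}{1+\vartheta}=\frac L2\underline\delta .$$

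Now take a unit vector $v\in\mathbb R^d$ and let
$$F(x)=\varphi\big(\langle x,v\rangle,\ |x-\langle x,v\rangle v|\big),\qquad y=z_0v .$$
Then $F$ is $\frac L2|x|^2$ minus $\frac\ell2$ times the squared distance to a closed convex set containing $0$. Hence $F\in\mathcal F$, $x^*=0$, $F^*=0$ and $F(y)\ge\frac L2\underline\delta$.

For a unit vector $\xi$ with $\langle\xi,v\rangle=s$, we have
$$\frac{F(y+h\xi)-F(y-h\xi)}{2h}=\frac s2\int_{-1}^1\partial_z\varphi\big(z_0+\theta hs,\ h\sqrt{1-s^2}\big)\,d\theta .$$
The integrand is within $2Lh|s|$ of $\partial_z\varphi(z_0,h)$, whose mean over $h$ is zero. Therefore
$$|g_\Xi[F](y)|^2\le12L^2\sigma^2\sum_i\langle\xi_i,v\rangle^4 .$$
For each frame, the average of the last sum over uniform $v$ is $3/(d+2)$. So for any law $\mu$ we can fix $v$ with $\|g_\Xi[F](y)\|_2\le6L\sigma/\sqrt d$.

For Haar frames, (6) gives
$$\|x_{t+1}-y\|_2\le(1-\lambda\tau)\|x_t-y\|_2+6\lambda L\sigma/\sqrt d .$$
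Thus $\limsup_t\|x_t-y\|_2\le6\kappa\sigma/\sqrt d$. The Lipschitz bound on $\sqrt F$ proves (i).

For a general law, Proposition 3 gives
$$\mathcal E(\mu)\ge\tilde F(y)-\tilde F(0)\ge\frac L2\underline\delta-\frac{6L\sigma z_0}{\sqrt d},$$
which proves (ii). $\square$

## C Finite families of frames

### C.1 Proof of Theorem 3(i)

We first obtain the term $cL\sigma^2$. The function $\langle e_1,x\rangle|x|$ has a $3$-Lipschitz gradient that vanishes at $0$. Its DGS estimator at $0$ is $m_3\sigma e_1$ for every frame. Apply Proposition 3 at $y=0$ to
$$F(x)=\frac{L+\tau}4|x|^2+\frac\ell6\langle e_1,x\rangle|x|.$$
This gives $\mathcal E(\mu)\ge|b|^2/(2L)\ge L\sigma^2/288$.

For the other term, we construct a convex function that is constant along a subspace, although its mean DGS estimator has a large component in that subspace. Let $S$ consist of the columns of the $K$ fixed frames and their negatives. Let $\xi$ be a uniformly chosen column of $\Xi\sim\mu$, multiplied by a random sign.

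**Step 1: the subspace.** We claim that, with $\Lambda=C_1K^{8/d}$ and $C_1$ absolute, there are orthogonal projections $P$ and $Q=I-P$ such that
$$|Pz|\ge|z|/\Lambda\ \text{ on the span of any two elements of }S,\qquad\mathbb E_\xi|P\xi|^2|Q\xi|^2\ge\tfrac18 . \tag{7}$$

Take $P$ uniformly random of rank $k=\lceil d/2\rceil$. For a unit vector $z$ and $0<\theta<1$, [15, Lemma 2.2] gives $\mathbb P(|Pz|^2\le\theta k/d)\le(e\theta)^{k/2}$. In particular, $\mathbb P(|Pz|\le\epsilon)\le(3\epsilon)^k$.

A unit circle has a $1/\Lambda$-net of at most $4\Lambda$ points. There are at most $(Kd)^2$ spans to consider. So the first condition fails with probability at most $24(Kd)^2(6/\Lambda)^{k-1}$. Since $k-1\ge d/4$, this is below $1/3$ for large $C_1$.

The second quantity in (7) is at most $1/4$, and its mean over $P$ is $\frac{k(d-k)}{d(d+2)}\ge\frac16$. It is therefore at least $1/8$ with probability at least $1/3$. This proves the claim.

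Fix such a $P$ and write $\hat z=Pz/|Pz|$. By (7), and because projection onto the unit ball is nonexpansive,
$$|\hat s-\hat s'|\ge\frac1\Lambda\Big|\frac s{|Ps|}-\frac{s'}{|Ps'|}\Big|\ge\frac{|s-s'|}\Lambda\qquad(s,s'\in S). \tag{8}$$

**Step 2: a random convex function.** Let $\beta\le1/2$ be a positive absolute constant, to be fixed below. Put
$$\eta=\beta^3/\Lambda^2,\qquad\gamma=\eta/\sqrt{2\log(2K/\beta)} .$$
The only assumption we use on $\mu$ is that $\xi$ lies within $\eta/\Lambda=cK^{-24/d}$ of $S$.

Let $\zeta$ be a standard Gaussian vector in the range of $Q$. Let $\phi_s$ be $\gamma\langle\zeta,s\rangle$ clipped to $[-\eta,\eta]$. For $\alpha\in[0,\infty)^S$, write
$$p=\sum_s\alpha_s\hat s,\qquad A=\sum_s\alpha_s,\qquad A_\phi=\sum_s\alpha_s(1-\phi_s),$$
and define
$$J(\alpha;x,\phi)=\langle x,p\rangle-\tfrac12|p|^2-\tfrac12A_\phi^2,\qquad H_\zeta(x)=\max_{\alpha\ge0}J(\alpha;x,\phi).$$

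The function $H_\zeta$ is convex, positively homogeneous of degree two, and depends only on $Px$. Also,
$$\tfrac12|x|^2-H_\zeta(x)=\tfrac12\min_{\alpha\ge0}\big(|x-p|^2+A_\phi^2\big)$$
is convex, being a partial minimum of a jointly convex function. Hence $\nabla H_\zeta$ is $1$-Lipschitz.

**Step 3: the maximizers.** Fix $\xi$, and take $s_0\in S$ with $|\xi-s_0|\le\eta/\Lambda$. By (7), $P\xi\ne0$ and $|\hat\xi-\hat s_0|\le2\eta$.

Any maximizer $\alpha$ at $x=\hat\xi$ has $J\ge0$, which forces $A\le2$. On the set $A\le2$,
$$|J(\alpha;\hat\xi,\phi)-J(\alpha;\hat s_0,0)|\le10\eta .$$
Expanding the squares shows that
$$\tfrac14-J(\alpha;\hat s_0,0)=\tfrac12\big|p-\tfrac12\hat s_0\big|^2+\tfrac12\big(A-\tfrac12\big)^2+\tfrac14\sum_s\alpha_s|\hat s-\hat s_0|^2 .$$
The right side vanishes when $\alpha$ has a single entry $\frac12$ at $s_0$. So it is at most $20\eta$ at any maximizer for $\hat\xi$. With (8), this gives
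$$|A-\tfrac12|\le7\beta,\qquad\sum_{|s-s_0|>\beta}\alpha_s\le80\beta . \tag{9}$$

**Step 4: integration by parts.** The map $\zeta\mapsto H_\zeta(\hat\xi)$ is Lipschitz. For almost every $\zeta$, its gradient is that of $J$ at a maximizer:
$$\nabla_\zeta H_\zeta(\hat\xi)=\gamma A_\phi\sum_{s:\ |\phi_s|<\eta}\alpha_sQs .$$
Its norm is at most $6\gamma$.

Each frame has at most one signed column within $\beta$ of $s_0$. By the Gaussian tail bound, each $\phi_s$ is clipped with probability at most $\beta/K$. So with probability at least $1-\beta$, no $\phi_s$ with $|s-s_0|\le\beta$ is clipped. Together with (9), this gives
$$\big|\mathbb E_\zeta\nabla_\zeta H_\zeta(\hat\xi)-\tfrac\gamma4Q\xi\big|\le C_2\beta\gamma ,$$
where $C_2$ is absolute and independent of $\beta$. Fix $\beta$ so that $C_2\beta\le1/64$.

Homogeneity and Gaussian integration by parts now yield
$$\mathbb E_\zeta[H_\zeta(\xi)\langle\zeta,\xi\rangle]=|P\xi|^2\big\langle\mathbb E_\zeta\nabla_\zeta H_\zeta(\hat\xi),Q\xi\big\rangle\ge\tfrac\gamma4|P\xi|^2|Q\xi|^2-\tfrac\gamma{64}.$$
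Let $w_\zeta=d\,\mathbb E_\xi[H_\zeta(\xi)\xi]$. Averaging over $\xi$ and using (7) gives $\mathbb E\langle Qw_\zeta,\zeta\rangle\ge\gamma d/64$. Since $\mathbb E|\zeta|^2\le d$, some $\zeta$ satisfies $|Qw_\zeta|\ge\gamma\sqrt d/64$.

**Step 5: the loss.** For this $\zeta$, apply Proposition 3 at $y=0$ to $F=\frac\tau2|x|^2+\ell H_\zeta$. By homogeneity, $b=\ell m_3\sigma w_\zeta$. Since $H_\zeta$ vanishes on the range of $Q$,
$$\mathcal E(\mu)\ge\tilde F(0)-\tilde F(Qb/\tau)=\frac{|Qb|^2}{2\tau}\ge c\,\kappa L\sigma^2\,\frac{d\,K^{-32/d}}{\log 2K}.$$
Finally, use $e^{33z}-1\ge ze^{32z}$ with $z=(\log2K)/d$. $\square$

### C.2 Proof of Theorem 3(ii)

For a power of two $k$, let $W_k$ be an orthogonal Hadamard matrix, with entries $\pm k^{-1/2}$.

We use two standard facts. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable. For $f\in\mathcal F$, $\lambda\le1/L$ and any vector $g$, smoothness gives
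$$f(x-\lambda g)\le f(x)-\tfrac\lambda2|\nabla f(x)|^2+\tfrac\lambda2|g-\nabla f(x)|^2 . \tag{10}$$

**The case $K<2^{6d}$.** Let $k$ be the largest power of two not exceeding $\min\{d,\log_22K\}$. Then $k\ge\frac1{14}\log_22K$. Let $\Xi$ be block diagonal with $d/k$ copies of $\operatorname{diag}(\varepsilon)W_k$, where $\varepsilon$ is a uniform sign vector. Since $g_{-\Xi}=g_\Xi$, only $2^{k-1}\le K$ frames are needed.

Let $G$ be the odd part of $F(x+\cdot)-\langle\nabla F(x),\cdot\rangle$. Its gradient is $L$-Lipschitz and vanishes at $0$. Fix $h$ and a column $\xi$. Flipping the sign of a nonzero coordinate $i$ changes $G(h\xi)$ by at most
$$\frac{2h}{\sqrt k}\Big(|\partial_iG(h\xi)|+\frac{Lh}{\sqrt k}\Big).$$
Since $G(h\xi)$ has mean zero, Efron–Stein gives $\mathbb EG(h\xi)^2\le4L^2h^4/k$. Hence
$$\mathbb E|g_\Xi[F](x)-\nabla F(x)|^2\le12L^2\sigma^2d/k .$$
By (10) and $|\nabla F|^2\ge2\tau(F-F^*)$, we get $\mathcal E(\mu)\le6\kappa L\sigma^2d/k$. This proves the claim, since $(2K)^{1/(6d)}-1\le C(\log2K)/d$ in this range.

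**The case $K\ge2^{6d}$: the frames.** Let $j\ge2$ be the largest power of two with $j^{6d}\le K$. Put $n=\min\{j,d\}$, $B=d/n$ and $\eta=j^{-2}$.

Partition the unit sphere of $\mathbb R^n$ into $N\le(1+4/\eta)^n$ Borel cells of diameter at most $\eta$. To each $n\times n$ orthogonal matrix, associate the vector of fractions of its columns in the cells. By Carathéodory's theorem, some law on at most $N$ matrices gives this vector the same mean as Haar measure does. Apply a random sign and a random cyclic shift of the columns to a matrix with this law.

The resulting matrix $O$ takes at most $2nN$ values. Its columns share one symmetric law. A vector $\omega$ with this law has $\mathbb E\omega\omega^\top=I/n$, and it can be coupled with a uniform unit vector $\omega^\circ$ so that $|\omega-\omega^\circ|\le\eta$.

With independent copies of $O$, set
$$\Xi=\operatorname{diag}(O_1,\dots,O_B)\,(W_B\otimes I_n).$$
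There are at most $(2nN)^B\le(2+8j^2)^d\le j^{6d}\le K$ such frames. Every column has the law of $\xi=B^{-1/2}(\omega_1,\dots,\omega_B)$, with independent blocks.

Let $U=h\xi$ if $j\le d$, and let $U=hu$ as in Proposition 1 if $j>d$. Put $\Sigma=6L\sigma$ and $\epsilon=\Sigma/j$.

**Proposition 4.** *If $\nabla G$ is $L$-Lipschitz, then*
$$|\mathbb Eg_\Xi[G](0)-\mathbb E\nabla G(U)|\le\epsilon,\qquad\mathbb E|g_\Xi[G](0)|^2\le8\,\mathbb E|\nabla G(U)|^2+\epsilon^2 .$$

*Proof.* By Jensen's inequality, it suffices to fix $h$ and prove both bounds with $3Lh/j$ in place of $\epsilon$. Let $r=h/\sqrt B$. Freeze all blocks of $h\xi$ but one, and let $\psi$ be $G$ as a function of that block.

*The mean.* The corresponding block of $\mathbb Eg_\Xi[G](0)$ is $\frac nr\mathbb E[\psi(r\omega)\omega]$, averaged over the frozen blocks. Replacing $\omega$ by $\omega^\circ$ does not change this expression for affine $\psi$. Subtracting the affine Taylor polynomial at $0$, we see that in general it changes by at most $\frac32nLr\eta$.

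By the divergence theorem,
$$\frac nr\,\mathbb E[\psi(r\omega^\circ)\omega^\circ]=\mathbb E\nabla\psi(r\varrho\omega^\circ),$$
where $\varrho\omega^\circ$ is uniform in the unit ball. This proves the first bound when $j>d$.

When $j\le d$, we have $n=j$ and $\mathbb E|\varrho\omega^\circ-\omega|\le\frac1{j+1}+\eta$. The error in each block is then at most $3Lr/j$. Summing the squares over the $B$ blocks gives the first bound.

*The second moment for $j\le d$.* Let $\Gamma=\|\nabla\psi(r\omega)\|_2$. The spherical Poincaré inequality states that $\operatorname{Var}\psi(r\omega^\circ)\le\frac{r^2}{n-1}\mathbb E|\nabla\psi(r\omega^\circ)|^2$. With the coupling, it gives
$$\sqrt{\operatorname{Var}\psi(r\omega)}\le r\Big(\frac1{\sqrt{n-1}}+\eta\Big)(\Gamma+Lr\eta)\le\frac{2r}{\sqrt n}(\Gamma+Lr\eta).$$
By the symmetry of $\xi$ and Efron–Stein,
$$\mathbb E|g_\Xi[G](0)|^2\le\frac d{h^2}\operatorname{Var}G(h\xi)\le8\,\mathbb E|\nabla G(h\xi)|^2+8L^2h^2\eta^2 .$$

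*The second moment for $j>d$.* Let $\Gamma=\|\nabla G(hu)\|_2$. On the ball of radius $h$ we have $|\nabla G|\le\Gamma+2Lh$. Proposition 1 and the coupling give
$$\|g_\Xi[G](0)\|_2\le\Gamma+\sqrt d\,\eta(\Gamma+2Lh)\le2\Gamma+2Lh/j .$$
Squaring finishes the proof. $\square$

**The case $K\ge2^{6d}$: the iterates.** Let $f=\mathbb EF(\cdot+U)$. Then $f\in\mathcal F$ and $0\le f-F\le\frac32L\sigma^2$. Write $g=g_\Xi[F]$.

Apply Proposition 4 to $F(x+\cdot)-\langle\nabla f(x),\cdot\rangle$ and to $F(x+\cdot)-F(y+\cdot)$. The second function also has an $L$-Lipschitz gradient, because $\nabla F-\frac L2\mathrm{id}$ is $\frac L2$-Lipschitz. Using the cocoercivity of $\nabla F$, we obtain
$$|\mathbb Eg(x)-\nabla f(x)|\le\epsilon,\qquad\mathbb E|g(x)-\nabla f(x)|^2\le\Sigma^2,$$
$$\mathbb E|g(x)-g(y)|^2\le8L\langle\nabla f(x)-\nabla f(y),x-y\rangle+\epsilon^2 .$$
For $\lambda\le1/(8L)$, it follows that
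$$\mathbb E|\mathcal T_\Xi x-\mathcal T_\Xi y|^2\le(1-\lambda\tau)|x-y|^2+4\lambda\epsilon|x-y|+\lambda^2\epsilon^2\le\Big(1-\frac{\lambda\tau}2\Big)|x-y|^2+\frac{9\lambda\epsilon^2}\tau .$$
Both chains stay in a ball that does not depend on $\lambda$. So there is $T_0$, independent of $\lambda$, such that
$$\|x_t-y_t\|_2\le\rho:=5\epsilon/\tau+\Sigma/L\qquad\text{whenever }\lambda t\ge T_0 .$$

Let $z$ minimize $f$, and let $\bar a=\mathbb Ef(y_0)-f(z)$. Strong convexity and the bias bound give $\langle\mathbb Eg(y),y-z\rangle\ge f(y)-f(z)-\epsilon^2/(2\tau)$. By stationarity,
$$2\bar a-\frac{\epsilon^2}\tau\le2\,\mathbb E\langle g(y_0),y_0-z\rangle=\lambda\,\mathbb E|g(y_0)|^2\le2\lambda(2L\bar a+\Sigma^2).$$
Hence $\bar a\le\epsilon^2/\tau+\Sigma^2/L$.

Now let $a_t=\mathbb Ef(x_t)-f(z)$, $\Gamma_t=\|\nabla f(x_t)\|_2$ and $b_t=a_t-\bar a-\rho\Sigma$. For $\lambda t\ge T_0$, convexity gives $a_t\le\bar a+\rho\Gamma_t$, that is, $\Gamma_t-\Sigma\ge b_t/\rho$. By (10),
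$$b_{t+1}\le b_t-\tfrac\lambda2(\Gamma_t^2-\Sigma^2)\le b_t-\lambda\Sigma(\Gamma_t-\Sigma)\le(1-\lambda\Sigma/\rho)\,b_t .$$
Here $\lambda\Sigma/\rho<1$, and $b_t$ is bounded uniformly in $t$ and $\lambda$. Consequently,
$$\mathcal E(\mu)\le\bar a+\rho\Sigma+\tfrac32L\sigma^2\le CL\sigma^2(1+\kappa/j).$$
Since $j\ge\frac12K^{1/(6d)}$, the theorem follows. $\square$
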